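# Training Time and Learned Predictors of Independently Initialized Networks of Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The TENON objective of Wu, He and Tong gives each of $K$ domains its own neural network and smooths the parameters over a domain graph. Its convergence theorem allows any initialization and asserts a kernel formula at infinite width. We determine what gradient flow does when the domains are initialized independently, for bias-free ReLU networks of depth $L$ at infinite width.

The asserted formula fails, and the limit is a Volterra equation built from the heat kernel of the graph. With bounded sample sizes, reaching a small time-averaged error takes time $\Omega(K^{L-1})$ on TENON's similarity graph. The same holds on every connected unweighted regular graph when $L\ge3$. The bound is attained by identical domains on vertex-transitive graphs.

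We also identify the learned function on $D$-dimensional lattices of continuously varying domains with non-parallel inputs, letting width, lattice size and time grow in that order. It is a kernel interpolant if $(L-1)D=1$, and kernel ridge regression with ridge $2\pi/D$ if $(L-1)D=2$. Otherwise it vanishes. After rescaling, it is a kernel smoother if $(L-1)D=3$, and a constant if $(L-1)D\ge4$. The kernel is explicit and is not the neural tangent kernel.

## KEYWORDS

network of networks, parameter smoothness, infinite width, lower bounds

## 1 INTRODUCTION

A natural way to handle heterogeneous data is to train one model per domain and penalize differences between the parameters of similar domains. The TENON framework [1] combines this penalty with label propagation inside each domain. Its convergence theorem [1, Theorem 4] linearizes each network at initialization and expresses the long-time predictions through the neural tangent kernel (NTK). It does not require the networks to start from the same point.

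If they start from independent points, the penalty moves the weights by an amount comparable to their size. Averaging shrinks the weights and changes their direction, so the tangent features keep changing during training. The shrinkage has been observed in decentralized learning [2, 3]. We ask how fast the coupled networks can then learn, and which function they learn. Our contributions are as follows.

- **Limit.** We prove the infinite-width limit of gradient flow for bias-free ReLU networks of every depth, on every domain graph (Theorem 3). It contradicts the formula of [1] under independent initialization.
- **Lower bound.** On every graph, the error is bounded below in terms of $t\,p_{2t}^{L-1}$, where $p_t$ is the largest return probability of the random walk (Theorem 4). For identical domains on vertex-transitive graphs, the same quantity bounds it above. This gives the tight training time $\Theta(K^{L-1})$ in Corollary 5. On TENON's graph, the delay is already present at width polynomial in $K$ (Proposition 6).
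- **Learned predictor.** On large lattices we compute the long-time predictor at infinite width for every depth and dimension (Theorem 7). Only two-layer networks on a ring fit their targets. In two further cases, a ridge penalty appears that the objective does not contain.

These results concern trained networks. They do not affect the closed-form algorithms TENON-DA and TENON-OOD, which use one kernel for all domains.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 treats the limit and the training time, Section 5 treats the learned predictor, and Section 6 concludes. All proofs are in the appendix.

## 2 RELATED WORK

### 2.1 Averaging Independent Networks

Tian et al. [2] and Badie-Modiri et al. [3] discovered that averaging independently initialized networks reduces the weight variance and causes a plateau. The latter compute the limiting variance from a random walk and measure plateau lengths at practical widths. The shrinkage mechanism is theirs, and their account of training rests on experiments and a simplified noise model. Chaudhari et al. [4] study linearized peer-to-peer training, with identical initializations in their experiments. In contrast, we prove bounds for the nonlinear training dynamics in the NTK parameterization and identify the resulting predictor.

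### 2.2 Wide Networks with Moving Kernels

The NTK limit [5, 6] survives a penalty on the distance to initialization [7], whereas weight decay shrinks the kernel [8]. The closest limit equation is due to Avidan, Li and Sompolinsky [9]. For one network under Langevin dynamics, they use path integrals to derive a Volterra equation with a two-time kernel, whose time integral yields the Bayesian kernel. The recursion (3) below is essentially theirs. Here decorrelation comes from the graph, the limit is proved, and the long-time behavior depends on the graph's dimension.

Our proofs borrow Gaussian conditioning [10], the counting of activation changes [11], moving comparators from online learning [12], and positivity of Volterra kernels [13].

## 3 PROBLEM DEFINITIONS

Domain $k$ has a list $X_k$ of at most $n$ unit vectors in $\mathbb R^{d_{in}}$ and a label vector $y_k$ with entries in $[-1,1]$. Unlabeled samples have label zero. Test inputs are also unit vectors.

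The domain graph has symmetric weights $d_{kl}\ge0$, degrees $M_k=\sum_l d_{kl}>0$, and Laplacian $\mathcal L_{kl}=\mathbf 1_{k=l}-d_{kl}/\sqrt{M_kM_l}$. Let $\bar A_k$ be the normalized Laplacian of the sample graph of [1], whose weights are positive and continuous in the inputs. For $\lambda>0$, put
$$Q_k=\lambda I+\bar A_k,\qquad y_k^*=\lambda Q_k^{-1}y_k .$$
Then $\lambda I\preceq Q_k\preceq(\lambda+2)I$, and $y_k^*$ is the label propagation solution of domain $k$. Up to an additive constant, the TENON objective is
$$\mathcal J(\Theta)=\sum_k e_k^TQ_ke_k+\Theta^T(\mathcal L\otimes I)\Theta,\qquad e_k=f(X_k;\theta_k)-y_k^*. \tag{1}$$

Each network has depth $L\ge2$ and width $m$:
$$a^0=x,\qquad h^\ell=W^\ell a^{\ell-1},\qquad a^\ell=\frac{\phi(h^\ell)}{\sqrt m},\qquad f(x;\theta)=W^La^{L-1}, \tag{2}$$
where $\phi(h)=\sqrt2\max(h,0)$. **All weights of all domains start as independent standard Gaussians.** Training follows any solution of the gradient flow $\dot\Theta\in-\frac12\partial\mathcal J(\Theta)$, where $\partial$ is the Clarke subdifferential.

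The vectors $y_k^*$ are the natural targets. For instance, suppose all inputs are pairwise non-parallel. A wide network $\theta$ can interpolate the values $M_k^{-L/2}y_k^*$, and then $\theta_k=\sqrt{M_k}\,\theta$ makes (1) zero.

Write $f_k(x,t)$ for the infinite-width output of domain $k$, which exists by Theorem 3.

**Problem Definition 1 (Training Time).** *Determine how large $T$ must be to make the following error small:*
$$\mathcal E(T)=\frac1{KT}\int_0^T\sum_k\mathbb E\,|f_k(X_k,t)-y_k^*|^2\,dt .$$

**Problem Definition 2 (Learned Predictor).** *Determine $f_k(\cdot,t)$ at large times when the number of domains is very large.*

Constants $c,C>0$ depend only on $L,n,\lambda$ unless stated otherwise.

## 4 CONVERGENCE ANALYSIS

### 4.1 The Infinite-Width Limit

Let $\psi_0(c)=1-\arccos(c)/\pi$ and $\psi_1(c)=c\,\psi_0(c)+\sqrt{1-c^2}/\pi$. For $\rho\in[0,1]$, define
$$A^0_\rho=x\cdot x',\qquad A^\ell_\rho=\psi_1(\rho A_\rho^{\ell-1}),\qquad \kappa_\rho(x,x')=\sum_{\ell=1}^LA_\rho^{\ell-1}\prod_{j=\ell}^{L-1}\rho\,\psi_0(\rho A_\rho^{j-1}). \tag{3}$$
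This is the tangent kernel between two networks whose weights have correlation $\rho$. In particular, $\kappa_1$ is the NTK, with $\kappa_1(x,x)=L$, and $\kappa_0\equiv1/\pi$. Since $\psi_1$ is Lipschitz and $\psi_0$ is $\frac12$-Hölder,
$$|\kappa_\rho|\le L,\qquad|\kappa_\rho-\kappa_{\rho'}|\le C|\rho-\rho'|^{1/2}. \tag{4}$$

For $\rho>0$, the kernel is a power series in $x\cdot x'$ with nonnegative coefficients, infinitely many of them positive. If the inputs $X$ are pairwise non-parallel, the entrywise powers of their Gram matrix tend to $I$. Hence $\kappa_\rho(X,X)\succ0$.

Let $p_t=e^{-t\mathcal L}$ be the heat kernel, and set
$$\sigma_k(t)^2=p_{2t}(k,k),\qquad\rho_{kl}(t,s)=\frac{p_{t+s}(k,l)}{\sigma_k(t)\sigma_l(s)},\qquad G_{kl}(t,s)=(\sigma_k(t)\sigma_l(s))^{L-1}\kappa_{\rho_{kl}(t,s)}.$$
Let $g$ be the centered Gaussian process with
$$\mathbb E\,g_k(x,t)g_l(x',s)=(\sigma_k(t)\sigma_l(s))^L\,\rho\,A_\rho^{L-1}(x,x'),\qquad\rho=\rho_{kl}(t,s).$$

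**Theorem 3 (Infinite-Width Limit).** *Fix the graph, the data, a time $T$ and finitely many test inputs. As $m\to\infty$, the outputs converge jointly in law, in the uniform norm on $[0,T]$, to the unique solution of*
$$f_k(x,t)=g_k(x,t)-\int_0^t\sum_lp_{t-s}(k,l)\,G_{kl}(t,s)(x,X_l)\,Q_l\big(f_l(X_l,s)-y_l^*\big)\,ds. \tag{5}$$

An update made in domain $l$ at time $s$ reaches domain $k$ with weight $p_{t-s}(k,l)$. It is then read through features that have shrunk and decorrelated in the meantime.

### 4.2 Bounds on the Training Time

Put $\sigma(t)=\max_k\sigma_k(t)$, which is nonincreasing, and define
$$\Psi(t)=t\,\sigma(t)^{2(L-1)} .$$

**Theorem 4 (Training Time).** *Assume $\frac1K\sum_k|y_k|^2\ge\frac12$.*

*(a) For every graph, all data and all $T>0$,*
$$\mathcal E(T)\ge c\,(1+\Psi(T/2))^{-2}.$$
*Moreover, $\frac1K\sum_k\mathbb E f_k(x,t)^2\le C\Psi(t)$ for every input $x$ and every $t\ge1$.*

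*(b) Suppose the weighted graph is vertex-transitive and all domains hold the same data $(X,y)$, with pairwise non-parallel inputs. Then, with $C$ depending also on $X$,*
$$\mathcal E(T)\le C\,(1+\Psi(T))^{-1/4}.$$

The assumption holds, for example, when half the domains carry $\pm1$ labels. Up to a factor of two in time, the error in setting (b) is small exactly when $\Psi$ is large.

TENON's weights are decaying exponentials of a maximum mean discrepancy. For a bounded kernel, they lie in an interval $[\beta,1]$ with $\beta>0$ independent of $K$.

**Corollary 5 (Tight Dependence on the Number of Domains).** *Under the label assumption of Theorem 4, suppose that either*

*(i) all weights $d_{kl}$ lie in $[\beta,1]$, or*

*(ii) the graph is connected, unweighted and regular, and $L\ge3$.*

*Then $\mathcal E(T)\ge c\,(1+T/K^{L-1})^{-2}$ for all $T$, where $c$ depends also on $\beta$ in case (i). In the setting of Theorem 4(b), $\mathcal E(T)\le C(1+T/K^{L-1})^{-1/4}$.*

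When both bounds apply, reaching a fixed small error takes time $\Theta(K^{L-1})$. The restriction $L\ge3$ in (ii) is necessary. On a ring with $L=2$ we have $\Psi(T)\ge c\sqrt T$ for $T\ge1$, so identical domains are learned in a time independent of $K$.

The delay does not require infinite width.

**Proposition 6 (Finite Width).** *In case (i), let $\delta\in(0,1)$ and $m\ge C\delta^{-2}K^{L+1}+d_{in}$. For each input $x$ and each $t\le K^{L-1}$, with probability at least $1-\delta-e^{-m}$,*
$$\Big(\frac1K\sum_kf(x;\theta_k(t))^2\Big)^{1/2}\le\frac C\delta\Big(e^{-\beta t}+K^{-(L-1)/2}+\frac t{K^{L-1}}\Big).$$
*Here $C$ depends also on $\beta$.*

Thus the networks output almost zero at times $1\ll t\ll K^{L-1}$.

### 4.3 Discussion

Take $K\ge2$ identical domains, each with one sample of label $1$. TENON then sets every $d_{kl}=1$. In the notation of [1], its convergence theorem predicts the training outputs
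$$\lambda\Gamma^{-1}\mathbf y+f_0-\Gamma^{-1}\Omega .$$
Negating all readout weights preserves $\Gamma$ and negates $f_0$ and $\Omega$. The prediction is therefore symmetric about $\lambda\Gamma^{-1}\mathbf y$.

The tangent kernel tends to $L$ within a domain and to $1/\pi$ between domains (Lemma 8). So every entry of $\lambda\Gamma^{-1}\mathbf y$ tends to
$$\frac{\lambda}{\lambda+(1-1/K)(L-1/\pi)/L^2}<1 .$$
Theorem 4(b) shows instead that the outputs approach $1$ in time-averaged mean square. The formula is therefore false for independent initializations.

With a common initialization, the same example is ordinary NTK training, and $\mathcal E(T)=O(1/T)$ uniformly in $K$. The whole factor $K^{L-1}$ comes from the initialization.

## 5 THE LEARNED PREDICTOR ON LATTICES

Domains indexed by time or location suggest a lattice graph. Let the domains be $(\mathbb Z/N\mathbb Z)^D$, with unit weights between nearest neighbors. Domain $k$ holds $n$ samples $(X(k/N),y(k/N))$, where $X(\cdot)$ and $y(\cdot)$ are continuous on the unit torus. Write $X,y,Q,y^*$ for the quantities of domain $0$, and assume its inputs are pairwise non-parallel.

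Let $\sigma_t^2$ be the return probability at time $2t$ of the rate-one simple random walk on $\mathbb Z^D$. Put
$$\gamma=\frac{(L-1)D}2,\qquad\Lambda(t)=\sigma_t^{L-1}\int_0^t\sigma_s^{L-1}ds .$$
For $\tau\in(0,1)$ and a chi-squared variable $\chi^2_D$, define
$$\rho_\tau=\Big(\frac{2\sqrt\tau}{1+\tau}\Big)^{D/2}\exp\Big(-\frac{1-\tau}{2(1+\tau)}\chi_D^2\Big).$$
For $\gamma<2$, let $U$ be uniform on $(0,1)$ and independent of $\chi_D^2$, and define
$$\bar\kappa=\mathbb E\,\kappa_{\rho_\tau},\qquad\tau=\begin{cases}U^2,&\gamma=1,\\U^4,&\gamma\in\{\frac12,\frac32\}.\end{cases}$$
Since $\rho_\tau>0$, we have $\bar\kappa(X,X)\succ0$. We write $V\rightsquigarrow v$ when $\lim_{t\to\infty}\limsup_{N\to\infty}\mathbb E|V-v|^2=0$.

**Theorem 7 (Learned Predictor).** *In this setting, the infinite-width output of domain $0$ satisfies the following for every input $x$.*

*(a) (Interpolation.) If $(D,L)=(1,2)$, then*
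$$f_0(x,t)\rightsquigarrow\bar\kappa(x,X)\,\bar\kappa(X,X)^{-1}y^*.$$

*(b) (Ridge regression.) If $(D,L)$ is $(1,3)$ or $(2,2)$, then*
$$f_0(x,t)\rightsquigarrow\bar\kappa(x,X)\Big(\bar\kappa(X,X)+\frac{2\pi}DQ^{-1}\Big)^{-1}y^*.$$

*(c) (Kernel smoothing.) If $(D,L)$ is $(1,4)$ or $(3,2)$, then $\Lambda(t)\asymp t^{-1/2}$ and*
$$f_0(x,t)/\Lambda(t)\rightsquigarrow\lambda\,\bar\kappa(x,X)\,y .$$

*(d) (Constant.) In all other cases, $\Lambda(t)\to0$ and $f_0(x,t)/\Lambda(t)\rightsquigarrow b$, for a number $b$, possibly zero, that does not depend on $x$. If $\gamma=2$, then $b=\frac\lambda\pi\sum_iy_i$.*

The limit in (b) is Laplacian-regularized least squares [14] in the Hilbert space of $\bar\kappa$. It minimizes
$$(F(X)-y^*)^TQ(F(X)-y^*)+\frac{2\pi}D\|F\|_{\bar\kappa}^2 .$$
The ridge arises because learning and forgetting proceed at comparable rates at every time scale. With one sample and $\lambda=1$, the value used in [1], the limit is less than $40\%$ of the label.

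In (c), the limit depends on $y$ and not on $Q$, so label smoothness has no effect at leading order. Even in (a), the limit is not the NTK interpolant in general: $\bar\kappa$ multiplies the degree-$j$ Taylor coefficient of the NTK by $\mathbb E\rho_\tau^j$.

## 6 CONCLUSION

For independently initialized ReLU networks, TENON's convergence guarantee cannot be made uniform in the number of domains. At infinite width its similarity graph requires time $\Omega(K^{L-1})$, and identical domains attain this. On large lattices, depth and dimension decide which of four predictors is learned.

Three limitations remain. The exponents $2$ and $1/4$ in Theorem 4 do not match, so the dependence on the accuracy is open. The upper bound there is proved only for identical domains on vertex-transitive graphs. Apart from Proposition 6, width is sent to infinity first, and narrow networks may behave differently.

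## A APPENDIX

### A.1 Proof of Theorem 3

Let $\|\theta\|_*=\max_\ell\|W^\ell\|_{op}/\sqrt m$. Backpropagation sets
$$q^L=1,\qquad b^\ell=(W^{\ell+1})^Tq^{\ell+1},\qquad q^\ell=\phi'(h^\ell)\odot b^\ell/\sqrt m .$$
Let $\nabla f$ be the vector with blocks $q^\ell(a^{\ell-1})^T$. It equals the gradient almost everywhere, so Clarke subgradients are convex combinations of its limits. Multiplying operator norms shows that $\nabla f$ and all subgradients have norm at most $C\|\theta\|_*^{L-1}$.

**Lemma 8.** *Let the entries of $(\theta,\theta')$ be independent pairs of standard Gaussians with correlation $\rho$. Fix inputs $x,x'$ and let $m\to\infty$.*

*(a) In probability, $a^{L-1}(x;\theta)\cdot a^{L-1}(x';\theta')\to A^{L-1}_\rho$ and $\langle\nabla f(x;\theta),\nabla f(x';\theta')\rangle\to\kappa_\rho(x,x')$.*

*(b) For each $\epsilon>0$ there is $\delta>0$ such that the following holds with probability tending to one. At every point within $\|\cdot\|_*$-distance $\delta$ of $\theta$, both $\nabla f(x;\cdot)$ and all subgradients lie within $\epsilon$ of $\nabla f(x;\theta)$.*

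*Proof.* (a) Primes refer to the second network. Given the earlier layers, the coordinates of $(h^\ell,h'^\ell)$ are i.i.d. Gaussian pairs. Induction and the law of large numbers give
$$|a^\ell|\to1,\qquad a^\ell\cdot a'^\ell\to A_\rho^\ell,\qquad\tfrac1m\phi'(h^\ell)\cdot\phi'(h'^\ell)\to\psi_0(\rho A_\rho^{\ell-1}).$$

Let $\Pi^\ell$ project onto the span of $a^{\ell-1}$ and $a'^{\ell-1}$. Take an independent copy $(\tilde\theta,\tilde\theta')$ of the pair. Replace $W^\ell$ by $W^\ell\Pi^\ell+\tilde W^\ell(I-\Pi^\ell)$, and do the same for $W'^\ell$. This changes neither the joint law nor the forward passes. Now
$$b^{\ell-1}=\tilde b^{\ell-1}+\Pi^\ell(W^\ell-\tilde W^\ell)^Tq^\ell,\qquad\tilde b^{\ell-1}:=(\tilde W^\ell)^Tq^\ell .$$
The vectors $q^\ell,q'^\ell$ have norm $O_P(1)$ and do not depend on $(\tilde W^\ell,\tilde W'^\ell)$. Conditionally on the other matrices, the coordinates of $(\tilde b^{\ell-1},\tilde b'^{\ell-1})$ are therefore i.i.d. centered Gaussian pairs with covariance $\rho\,q^\ell\cdot q'^\ell$.

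We claim that $|b^\ell-\tilde b^\ell|=o_P(\sqrt m)$. For $\ell=L-1$ the difference is $O_P(1)$, since $\Pi^L$ has rank at most two. Suppose the claim holds for $\ell$. For a unit basis vector $e$ of the range of $\Pi^\ell$, the vector $v=(W^\ell-\tilde W^\ell)e$ has norm $O_P(\sqrt m)$ and does not depend on $\tilde W^{\ell+1}$. Hence
$$v\cdot q^\ell=m^{-1/2}(\phi'(h^\ell)\odot v)\cdot\tilde b^\ell+o_P(\sqrt m)=O_P(1)+o_P(\sqrt m),$$
which proves the claim for $\ell-1$.

The conditional law of large numbers now gives
$$q^\ell\cdot q'^\ell=\rho\,\psi_0(\rho A_\rho^{\ell-1})\,q^{\ell+1}\cdot q'^{\ell+1}+o_P(1).$$
Summing over the blocks gives (3).

(b) With probability tending to one, $\|\theta\|_*\le3$. A perturbation of size $2\delta\le1$ then changes $a^\ell$ and $h^\ell/\sqrt m$ by at most $C\delta$. The value $\phi'(h_j^\ell)$ can change only if $|h_j^\ell|\le\sqrt\delta$ or $|\Delta h_j^\ell|\ge\sqrt\delta$. With probability tending to one, the set $S$ of such indices has size at most $C\sqrt\delta\,m$, for all these perturbations at once. By Hölder's inequality,
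$$\frac{|b^\ell_S|}{\sqrt m}\le\Big(\frac{|S|}m\Big)^{1/4}\Big(\frac1m\sum_j(\tilde b_j^\ell)^4\Big)^{1/4}+o_P(1)\le C\delta^{1/8}+o_P(1).$$
Also $|\Delta q^\ell|\le C(|b_S^\ell|/\sqrt m+\delta+|\Delta q^{\ell+1}|)$. Backward induction gives $|\Delta\nabla f|\le C\delta^{1/8}+o_P(1)$. Taking limits and convex combinations covers the subgradients. □

*Proof of Theorem 3.* Constants in this proof may depend on the graph, the data and $T$. Write
$$\Theta(t)=\xi(t)+u(t),\qquad\xi(t)=e^{-t\mathcal L}\Theta(0).$$
Corresponding entries of $\xi_k(t)$ and $\xi_l(s)$ have covariance $p_{t+s}(k,l)$. With probability tending to one, each $\xi_k$ is bounded and Lipschitz in $\|\cdot\|_*$ on $[0,T]$.

Apply Lemma 8 on a finite grid of times, using the homogeneity of $f$. Part (b) then holds simultaneously around all $\xi_k(t)$. Moreover,
$$\langle\nabla f(x;\xi_k(t)),\nabla f(x';\xi_l(s))\rangle\to G_{kl}(t,s)(x,x')$$
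in probability, uniformly in $s$ and $t$.

Let $g_k^m(x,t)=f(x;\xi_k(t))$. Given the hidden weights, this is a centered Gaussian process. Its covariance converges to that of $g$ by Lemma 8(a). When the hidden weights are bounded in $\|\cdot\|_*$, its increments have variance at most $C|t-s|^2$. Kolmogorov's criterion gives $g^m\to g$ in law in $C[0,T]$.

By Duhamel's formula,
$$u_k(t)=-\int_0^t\sum_lp_{t-s}(k,l)\,J_l(s)^TQ_le_l(s)\,ds, \tag{6}$$
where the rows of $J_l(s)$ are subgradients at $\theta_l(s)$. As long as $|u|\le\sqrt m$, they are bounded, so
$$|u(t)|\le C\int_0^t(1+|g^m|+|u|)\,ds .$$
Grönwall's inequality gives $\sup_{t\le T}|u|=O_P(1)$, and hence $\sup_{t\le T}\|u_k\|_*=o_P(1)$.

By Lemma 8(b), we may replace the rows of $J_l(s)$ by $\nabla f(\cdot;\xi_l(s))$ at cost $o_P(1)$. The mean value theorem for Lipschitz functions also gives
$$f(x;\theta_k(t))=g_k^m(x,t)+\langle\nabla f(x;\xi_k(t)),u_k(t)\rangle+o_P(1).$$
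Substituting (6) yields (5), with $g^m$ in place of $g$ and a uniform error $o_P(1)$. A linear Volterra equation with continuous kernel has a unique solution, which is continuous in the forcing term. The theorem follows. □

### A.2 Proof of Theorem 4

The kernel $G$ is a continuous limit of Gram matrices. So there are vectors $\varphi_k(x,t)$ in a Hilbert space, continuous in $t$, with
$$G_{kl}(t,s)(x,x')=\langle\varphi_k(x,t),\varphi_l(x',s)\rangle,\qquad|\varphi_k(x,t)|^2=L\sigma_k(t)^{2(L-1)} .$$
Let $\Phi(t)$ map $(u_k)_k$ to the values $\langle\varphi_k(x,t),u_k\rangle$ for $x\in X_k$. Let $Q$ be block diagonal with blocks $Q_k$. Equation (5) is equivalent to
$$f_k(x,t)=g_k(x,t)+\langle\varphi_k(x,t),u_k(t)\rangle,\qquad\dot u=-\mathcal Lu-\Phi^*Qe,\qquad u(0)=0,$$
where $e=\Phi u-z$ and $z_k=y_k^*-g_k(X_k,\cdot)$.

Use the norm $\|\cdot\|^2=\frac1K\sum_k\mathbb E|\cdot_k|^2$. Since $g$ is centered, $c\le\|y^*\|^2\le\|z\|^2\le C$. If $\dot v=-\mathcal Lv$, then $\mathcal L\succeq0$ gives
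$$\frac d{dt}\|u-v\|^2\le-2\langle Qe,\,e-(\Phi v-z)\rangle\le-\|e\|_Q^2+\|\Phi v-z\|_Q^2. \tag{7}$$
Taking $v=0$ gives
$$\|u(t)\|^2+\int_0^t\|e\|_Q^2\,ds\le\int_0^t\|z\|_Q^2\,ds\le Ct. \tag{8}$$
In particular, $\mathcal E\le C$.

**(a)** By (8), the mean square of $f_k(x,t)$ over domains is at most $2\sigma(t)^{2L}+C\Psi(t)$. This is at most $C\Psi(t)$ for $t\ge1$.

The first inequality in (7), with $v=0$, also gives $\frac d{dt}\|u\|^2\le C\|e\|$. Hence $\|u(t)\|^2\le CT\sqrt{\mathcal E(T)}$ for $t\le T$. For $t\in[T/2,T]$ we obtain
$$c\le\|z\|^2\le2\|\Phi u\|^2+2\|e\|^2\le C\Psi(T/2)\sqrt{\mathcal E(T)}+2\|e(t)\|^2 .$$
Average over this interval and use $\mathcal E\le C\sqrt{\mathcal E}$. This gives $c\le C(1+\Psi(T/2))\sqrt{\mathcal E(T)}$.

**(b)** Here $p_t$ is stochastic and $\sigma_k(t)=\sigma(t)$ for all $k$. The semigroup property gives the key identity
$$\sum_lp_{t-s}(k,l)\,\rho_{kl}(t,s)=\frac{\sigma(t)}{\sigma(s)}. \tag{9}$$

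Fix $\delta\in(0,\frac12]$. Cut $[0,T]$ at times $0=t_0<t_1<\cdots$ with $\sigma(t_j)=(1-\delta)^j$, the last interval ending at $T$. On an interval starting at $s=t_j$, choose
$$v(t)=e^{-(t-s)\mathcal L}\Phi(s)^*\alpha,\qquad\alpha_l=\sigma(s)^{-2(L-1)}\kappa_1(X,X)^{-1}z_l(s).$$
Then $\|v(t)\|\le C\sigma(s)^{-(L-1)}$. With $\rho=\rho_{kl}(t,s)$,
$$(\Phi v-z)_k(t)=\sum_lp_{t-s}(k,l)\Big[\Big(\frac{\sigma(t)}{\sigma(s)}\Big)^{L-1}\kappa_\rho(X,X)\kappa_1(X,X)^{-1}z_l(s)-z_k(t)\Big].$$

Since $\psi_1(c)\ge c$, we have $A_\rho^{L-1}(x,x)\ge\rho^{L-1}$. Therefore
$$\mathbb E(g_l(x,s)-g_k(x,t))^2\le(\sigma(s)^L-\sigma(t)^L)^2+2(1-\rho^L).$$
Together with (4), this bounds the second moment of each bracket by $C(\delta^2+1-\rho)$. Jensen's inequality and (9) give $\|\Phi v-z\|^2\le C\delta$.

Integrate (7) over the interval. Expand the squares at both ends, and bound the cross terms using $\|u\|\le C\sqrt T$. This gives
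$$\int_{t_j}^{t_{j+1}}\|e\|_Q^2\,dt\le\|u(t_j)\|^2-\|u(t_{j+1})\|^2+\frac{C\sqrt T}{\sigma(t_j)^{L-1}}+\frac C{\sigma(t_j)^{2(L-1)}}+C\delta(t_{j+1}-t_j).$$
On summing over $j$, the first two terms telescope and the next two form geometric series. Thus
$$\mathcal E(T)\le C\Big(\delta+\frac{\Psi(T)^{-1/2}+\Psi(T)^{-1}}\delta\Big).$$
If $\Psi(T)\ge1$, take $\delta=\Psi(T)^{-1/4}/2$. Otherwise use $\mathcal E\le C$. □

### A.3 Proof of Corollary 5

In case (i), every transition probability $d_{kl}/M_k$ is at least $\beta/K$. By Doeblin's bound, $\mathcal L$ has a simple zero eigenvalue and spectral gap at least $\beta$. Hence
$$\sigma(t)^2\le\max_k\frac{M_k}{\sum_lM_l}+e^{-2\beta t}\le\frac1{\beta K}+e^{-2\beta t}. \tag{10}$$

In case (ii), we use the bound $p_t(k,k)\le C(t^{-1/2}+1/K)$. It holds with an absolute constant for the rate-one walk on any connected regular graph [15, Proposition 6.18]. We also have $p_t(k,k)\le1$.

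In both cases $\Psi(t)\le C(1+t/K^{L-1})$, and Theorem 4(a) applies. For the upper bound, $\operatorname{tr}p_{2t}\ge1$ gives $\sigma(t)^2\ge1/K$, and Theorem 4(b) applies. □

### A.4 Proof of Proposition 6

Use $\xi$, $u$ and $g^m$ from A.1. Since $m\ge\max(K,d_{in})$, a net argument over three unit spheres shows that, with probability at least $1-e^{-m}$,
$$\Big\|\sum_lc_l\theta_l(0)\Big\|_*\le C|c|\qquad\text{for all }c\in\mathbb R^K .$$
On this event, $\|\xi_k(s)\|_*\le C\sigma(s)$ for all $k$ and $s$.

As long as $|u|\le\sqrt{m/K}$, we have $\|u_k\|_*\le K^{-1/2}\le\sigma(s)$. All subgradients on the segment from $\xi_k$ to $\theta_k$ then have norm at most $C\sigma(s)^{L-1}$. Hence
$$\frac d{ds}|u|\le C\sigma^{L-1}\big(\sqrt K+|g^m|+\sigma^{L-1}|u|\big),$$
where $g^m$ is evaluated on the training inputs.

By (10), $\int_0^t\sigma^{2(L-1)}ds\le C$ for $t\le K^{L-1}$. Grönwall's inequality gives $|u|\le C\sqrt K\,S$ on $[0,t]$, where
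$$S=\int_0^t\sigma^{L-1}\big(1+|g^m|/\sqrt K\big)\,ds .$$
At every width, $\mathbb E g_k^m(x,s)^2=\sigma_k(s)^{2L}$. By Markov's inequality, with probability at least $1-\delta$,
$$S\le\frac C\delta\big(1+tK^{-(L-1)/2}\big),\qquad\Big(\frac1K\sum_kg_k^m(x,t)^2\Big)^{1/2}\le\frac C\delta\sigma(t)^L .$$
Then $|u|\le CK^{L/2}/\delta<\sqrt{m/K}$, so the provisional bound on $|u|$ never fails. The root mean square output is at most $C\sigma(t)^L/\delta+C\sigma(t)^{L-1}S$, and (10) finishes the proof. □

### A.5 Proof of Theorem 7

Constants may now depend also on $D$ and the data.

**Step 1: Passing to $\mathbb Z^D$.** Iterate (5). Since $p_t$ is stochastic, the $j$-th term has $L^2$ norm at most $C(Ct)^j/j!$, uniformly in $N$. Means and covariances of these terms are time integrals of expectations of bounded functions of one or two random walk paths.

Lift the paths to $\mathbb Z^D$. For fixed paths, as $N\to\infty$, the heat kernels converge to those of $\mathbb Z^D$, and the data along the paths converge to $(X,y)$. By dominated convergence, the mean and variance of $f_0(x,t)$ converge to those for (5) on $\mathbb Z^D$ with identical data. We work with that equation from now on.

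Its mean $F(x,t)$ is the same in every domain. It satisfies $F=Hr$ with $r=Q(y^*-F(X,\cdot))$, where
$$(Hr)(x,t)=\int_0^t(\sigma_t\sigma_s)^{L-1}h(t,s)(x,X)\,r(s)\,ds,\qquad h(t,s)=\mathbb E\,\kappa_{p_{t+s}(Z_{t-s})/(\sigma_t\sigma_s)} .$$
Here $Z$ is the random walk and $p_t(l)=p_t(0,l)$.

The local central limit theorem [16, Chapter 2] states that, uniformly in $l$,
$$p_t(l)=\Big(\frac D{2\pi t}\Big)^{D/2}e^{-D|l|^2/(2t)}+O(t^{-D/2-1}). \tag{11}$$
It gives $\sigma_t^2=(D/(4\pi t))^{D/2}(1+O(1/t))$, and so $\sigma_t^{2(L-1)}\asymp(1+t)^{-\gamma}$. For fixed $\tau\in(0,1)$, it also gives
$$h(t,\tau t)\to h_\infty(\tau):=\mathbb E\,\kappa_{\rho_\tau}.$$
For $t\ge1$, every correlation is at most $C((1+s)/t)^{D/4}$. By (4),
$$\big|\kappa_{\rho_{kl}(t,s)}-1/\pi\big|\le C\big((1+s)/t\big)^{D/8}. \tag{12}$$

**Step 2: Two energy estimates.** We prove both on finite tori with identical data and then let $N\to\infty$.

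The fluctuation $f-F$ solves (5) with $y^*=0$. The first inequality in (8) and translation invariance give
$$\operatorname{Var}f_0(x,t)\le2\sigma_t^{2L}+C\sigma_t^{2(L-1)}\int_0^t\sigma_s^{2L}ds. \tag{13}$$
This is $O(t^{-\gamma}\log t)$ in all cases, and $O(t^{-\gamma})$ if $\gamma\ge1$.

Next, drive $\dot u=-\mathcal Lu+\Phi^*\Delta$ from $u(0)=0$, with the same deterministic $\Delta(t)\in\mathbb R^n$ in every domain. Then $\langle\varphi_k(x,t),u_k(t)\rangle=(H\Delta)(x,t)$ for each $k$, and
$$\tfrac12\|u(T)\|^2\le\int_0^T\Delta^T(H\Delta)(X,t)\,dt .$$
By Cauchy–Schwarz,
$$|(H\Delta)(x,T)|^2\le2L\sigma_T^{2(L-1)}\int_0^T\Delta^T(H\Delta)(X,t)\,dt .$$

Given any piecewise continuous trial function $\tilde r$, define its defect $\eta=Q^{-1}\tilde r+(H\tilde r)(X,\cdot)-y^*$. The difference $\Delta=\tilde r-r$ satisfies $Q^{-1}\Delta+(H\Delta)(X,\cdot)=\eta$. The integrand above is therefore $\Delta^T\eta-\Delta^TQ^{-1}\Delta\le C|\eta|^2$. We conclude that
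$$|F(x,T)-(H\tilde r)(x,T)|^2\le C\,T^{-\gamma}\int_0^T|\eta|^2dt. \tag{14}$$

**Step 3: Part (b), where $\gamma=1$.** Substitute $s=\tau t$. Dominated convergence gives
$$\int_0^t(\sigma_t\sigma_s)^{L-1}h(t,s)\,ds\to\frac D{4\pi}\int_0^1\tau^{-1/2}h_\infty(\tau)\,d\tau=\frac D{2\pi}\bar\kappa .$$
Take the constant trial function $\tilde r=(Q^{-1}+\frac D{2\pi}\bar\kappa(X,X))^{-1}y^*$. Then $\eta(t)\to0$, so the right side of (14) tends to zero. Hence $F(x,t)\to\frac D{2\pi}\bar\kappa(x,X)\tilde r$, which is the stated limit. The variance vanishes by (13).

**Step 4: Part (a), where $\gamma=\frac12$.** Here (14) requires a more accurate trial function. We first show that
$$|h(t,s)-h_\infty(s/t)|\le Cs^{-1/2},\qquad1\le s<t. \tag{15}$$
Put
$$\hat\rho(l)=\Big(\frac{2\sqrt{ts}}{t+s}\Big)^{1/2}e^{-v},\qquad v=\frac{l^2}{2(t+s)} .$$
By (11), $\hat\rho(l)$ differs from the true correlation by at most $C/s$. By (4), substituting it changes $h$ by at most $Cs^{-1/2}$.

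For $L=2$, formula (3) gives $|\partial_\rho\kappa_\rho|\le C(1-\rho)^{-1/2}$. Therefore, for real $l$,
$$|\partial_l\kappa_{\hat\rho(l)}|\le C\,\frac{e^{-v}\sqrt{2v/(t+s)}}{\sqrt{1-e^{-v}}}\le Ct^{-1/2}.$$
A sum of i.i.d. centered variables $Y_i$ is within Wasserstein-1 distance $\mathbb E|Y_1|^3/\mathbb EY_1^2$ of the Gaussian with the same variance [17]. Split $Z_{t-s}$ into equal increments of duration in $[\frac12,1]$; the case $t-s<1$ is immediate. Its distance from $N(0,t-s)$ is then at most $C$. Replacing it by that Gaussian costs $Ct^{-1/2}$ and produces $h_\infty(s/t)$. This proves (15).

Let $\omega_\infty(s)=s^{-3/4}/4$. Let $\omega=1$ on $[0,1]$ and $\omega=\omega_\infty$ afterwards. Both functions have integral one on $[0,1]$, and
$$\int_0^t\omega_\infty(s)h_\infty(s/t)\,ds=t^{1/4}\bar\kappa .$$
For fixed $s$, both $h(t,s)$ and $h_\infty(s/t)$ tend to $1/\pi$ as $t\to\infty$. For $s\ge1$, (15) gives the integrable bound $\omega|h-h_\infty|\le Cs^{-5/4}$. By dominated convergence,
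$$\int_0^t\omega(s)h(t,s)\,ds=t^{1/4}\bar\kappa+o(1).$$

Now set
$$\alpha=\bar\kappa(X,X)^{-1}y^*,\qquad\tilde r(s)=(4\pi)^{1/4}\,\omega(s)\,\alpha/\sigma_s .$$
Since $(4\pi)^{1/4}\sigma_t=t^{-1/4}(1+O(1/t))$, we get
$$(H\tilde r)(x,t)=\bar\kappa(x,X)\alpha+o(t^{-1/4}).$$
Also $\tilde r(t)=O(t^{-1/2})$, so $\eta(t)=o(t^{-1/4})$. The right side of (14) is $T^{-1/2}\cdot o(T^{1/2})$, which tends to zero. Together with (13), this proves (a).

**Step 5: Parts (c) and (d), where $\gamma>1$.** Taking $\tilde r=0$ in (14) gives $F\to0$. So $r$ is bounded and $r(s)\to Qy^*=\lambda y$. Let $\mu_t$ be the probability measure on $[0,t]$ with density proportional to $\sigma_s^{L-1}\asymp(1+s)^{-\gamma/2}$. Then
$$F(x,t)/\Lambda(t)=\int h(t,s)(x,X)\,r(s)\,\mu_t(ds).$$

*If $\gamma=\frac32$,* the density of $s/t$ under $\mu_t$ converges in $L^1$ to $\tau^{-3/4}/4$. The integral tends to $\lambda\bar\kappa(x,X)y$. Here $\Lambda\asymp t^{-1/2}$, and the variance (13) is $o(\Lambda^2)$.

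*If $\gamma=2$,* then $s\to\infty$ and $s/t\to0$ in $\mu_t$-probability. By (12), the integral tends to $\frac\lambda\pi\sum_iy_i$. Here $\Lambda\asymp t^{-1}\log t$, and again (13) is $o(\Lambda^2)$.

*If $\gamma>2$,* then $\mu_t$ converges in total variation to a probability measure $\mu_\infty$, and $\Lambda\asymp\sigma_t^{L-1}$. By (12), the integral tends to
$$b=\frac1\pi\int\mathbf 1^Tr(s)\,\mu_\infty(ds),$$
which does not depend on $x$.

It remains to control the fluctuation in this last case. Put $\nu_l(s)=\mathbf 1^TQ(f_l-F)(X,s)$. By (13), its $L^2$ norm is bounded uniformly in $l$ and $s$. By (5), (12) and $\sigma_t^L=o(\Lambda)$,
$$\frac{f_0(x,t)-F(x,t)}{\Lambda(t)}=-\frac1\pi\int\sum_lp_{t-s}(l)\,\nu_l(s)\,\mu_t(ds)+o_{L^2}(1).$$

Fix $s$. The field $\nu_l(s)$ is centered and stationary in $l$. Its covariance tends to zero with distance, by dominated convergence in the series of Step 1 and the bound
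$$|\mathbb Eg_k(x,s')g_l(x',s'')|\le p_{s'+s''}(k,l).$$
Since $\sup_lp_{t-s}(l)\to0$, the inner sum tends to zero in $L^2$. Minkowski's inequality and dominated convergence in $s$ complete the proof. □
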